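\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{asu}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}

\begin{document}
\title{Estimation of Heterogeneous Treatment Effects Using One Weak Binary Instrument: Minimax Rates and Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how precisely a single binary instrument with compliance rate $\rho$ can estimate a nonparametric treatment effect function. With $d$ covariates and smoothness $s$, the usual conditional moment restriction permits no rate better than $(n\rho^2)^{-s/(2s+d)}$. In the nonparametric selection model, with an unknown selection correction of integer smoothness $r\ge3$, we prove that the minimax rate is
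\[
n^{-s/(2s+d)}+(n\rho)^{-r/(2r+1)}+(n\rho^2)^{-1/2}.
\]
Thus the weakness of the instrument does not compound the curse of dimensionality. When compliance is low, the whole function is estimable at the rate of a single instrumental variable coefficient. A closed-form estimator attains this rate without a parametric first stage, and yields normal confidence intervals when the last term dominates. When individuals also select on unobserved gains, we obtain the minimax rate for the function up to an additive constant: the middle term becomes $\rho^r$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A lottery or a randomized offer provides one binary instrument, and the precision of the resulting local average treatment effect (\citealp{IA94}) is governed by the share of compliers. If this share is of order $\rho$, a sample of size $n$ estimates one average effect with error $N^{-1/2}$, where $N=n\rho^2$ is the order of the concentration parameter. Studying how the effect varies with covariates appears to require dividing this already small effective sample among covariate values. \citet{Sun22} asks whether one instrument can deliver precise estimates of heterogeneous effects without that loss and without a parametric first stage, and describes unobserved heterogeneity as a further goal. We answer this question for an effect function that is fully nonparametric.

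Under the conditional moment restriction alone, the answer is negative. The matrix on which the estimator of \citet{Sun22} relies has rank at most one when the only instrument is binary. Moreover, with $d$ covariates and smoothness $s$, no estimator can improve on the rate $N^{-s/(2s+d)}$.

Our main result is that the answer is positive in the selection model of \citet{Heckman79}, even when all of its functions are unknown. In this model, treatment follows a threshold rule, and the mean of the outcome error given the selection error does not depend on covariates. The minimax rate is
\begin{equation}\label{eq:rate}
n^{-s/(2s+d)}+(n\rho)^{-r/(2r+1)}+(n\rho^2)^{-1/2},
\end{equation}
where $r$ is the smoothness of the selection correction. Three sample sizes appear. The full sample $n$ determines the cost of the covariates, exactly as if treatment were exogenous. The number of compliers $n\rho$ determines the cost of one univariate function. The concentration parameter enters only through the rate for a single number.

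The first consequence is that a weak instrument can give the same rate as randomizing the treatment. If $s\le rd/2$, this happens exactly when $\rho$ is at least of order $n^{-d/(4s+2d)}$. The second consequence concerns still weaker instruments. The whole effect function is then estimable at the rate $N^{-1/2}$, and we construct pointwise confidence intervals of that length. The upper bound holds for any preliminary regression method, with its mean square rate replacing the first term of (\ref{eq:rate}).

We also allow individuals to select on their unobserved gains, as in the separable marginal treatment effect model (\citealp{HV05,BMW17}). The level of the conditional average effect is then not identified. We show that its variation across covariates has minimax rate (\ref{eq:rate}) with the middle term replaced by $\rho^r$. Unobserved heterogeneity therefore leaves the rate unchanged when $\rho\le n^{-1/(2r+2)}$.

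The estimator subtracts an estimate of selection bias from the comparison of treated and untreated individuals. The instrument provides one Wald ratio for the level of this bias and another for its slope in the propensity score. Slope information can be integrated, which produces the parametric term. Two difficulties arise. The error in the estimated propensity score may far exceed $\rho$, so it must not be divided by $\rho$. Also, a binary instrument reveals only a finite difference, which can miss periodic functions. We resolve the first difficulty with a constrained orthogonal score, and the second with an inequality showing that a function with small differences cannot concentrate on a short interval.

Several ingredients are known. The dependence of selection bias on the propensity score alone is the index sufficiency used by \citet{AP93}, \citet{HIST98} and \citet{DNV03}. \citet{BMW17} show that separability and separate regressions for the two treatment groups add identifying power to a discrete instrument. Our slope equation is a restriction of this kind. Chaining the shifts induced by a binary instrument is an idea of \citet{Torg15} and \citet{DF15}, and periodic obstructions are familiar from boxcar deconvolution (\citealp{JR04}).

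The closest estimator is that of \citet{OK24}, building on \citet{KPS18}. They correct a confounded estimate with a low-compliance instrument, assuming that the bias is linear in finitely many known or shared features. They allow subgroups without compliers, which we do not, but their rates do not track instrument strength. Learners based on the instrumental variable restriction itself (\citealp{Syr19,FF22,SGB25}) work in the model to which our negative result applies. \citet{HL26} smooth Wald ratios over estimated propensity scores, at nonparametric rates. \citet{Pan24} dispense with instruments by assuming linear outcome equations, whereas nothing is identified here without the instrument. \citet{Han20} studies weak instruments with a continuous endogenous regressor, and \citet{Ren25} studies them in parametric marginal treatment effect models. To our knowledge, neither (\ref{eq:rate}) nor its counterpart under selection on gains has been obtained before.

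Section \ref{sec:frame} presents the models and the estimator. Section \ref{sec:theory} gives the upper bound, the minimax rates and the limiting distribution. Section \ref{sec:ill} works through a probit lottery. All proofs are in the Appendix.

\section{Framework and Motivation}\label{sec:frame}

We observe independent copies of $(y,W,X,Z)$, where the treatment $W$ and the instrument $Z$ are binary, and $y=y(W)$ is the realized potential outcome. The probability $\pi(x)=P(Z=1|X=x)$ is known, as in a lottery. Treatment and outcomes satisfy
\begin{align}
W&=\one\{U\le p_Z(X)\},\qquad U\,|\,(X,Z)\sim\text{Uniform}[0,1],\label{eq:sel}\\
E[y(w)|X,Z,U]&=f(X)+w\tau(X)+k_w(X,U),\qquad \int_0^1k_w(x,u)\,du=0.\label{eq:out}
\end{align}
The object of interest is $\tau(x)=E[y(1)-y(0)|X=x]$. We distinguish three models.
\begin{itemize}
\item \textbf{Model M} (moment restriction): $k_0=k_1$. Then $E[y-f(X)-\tau(X)W|X,Z]=0$, which is the restriction in \citet{Sun22} with $\tau$ unrestricted.
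\item \textbf{Model G} (selection on gains): $k_0$ and $k_1$ may differ, but neither depends on $x$.
\item \textbf{Model S} (selection model): both conditions hold.
\end{itemize}
Model S holds, for example, when $y=f(X)+\tau(X)W+\epsilon$ and $(\epsilon,U)$ is independent of $(X,Z)$. The simulations in \citet{Sun22} have this structure.

We first explain why an additional restriction is needed. \citet{Sun22} takes $\tau$ to be linear in a subvector $X_1$ and sets $P=(W,WX_1')'$ and $\tilde P=P-E(P|X)$. For independent observations $j,l,m$ and a positive kernel $\kappa_{j,l}=\kappa(Z_j-Z_l)$, Assumption 2 of that paper requires
\[
A=E\left[\kappa_{j,l}\left(\tilde P_j-\frac{E(\kappa_{m,l}\tilde P_m|X_l)}{E(\kappa_{m,l}|X_l)}\right)\tilde P_l'\right]
\]
to be nonsingular.

\begin{prop}[Rank of the moment based on the instrument alone]\label{prop:rank}
If $Z$ is binary, then $A$ has rank at most one.
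\end{prop}

Hence that assumption fails as soon as there is an interaction term and the lottery is the only instrument. Interacting $Z$ with covariates can restore identification, but Theorem \ref{thm:minimax} shows that no choice of moments avoids the rate $N^{-s/(2s+d)}$ for a nonparametric $\tau$ in Model M.

In Models S and G, define the selection corrections and the selection bias by
\[
\lambda_1(u)=\frac1u\int_0^uk_1(t)\,dt,\qquad \lambda_0(u)=\frac1{1-u}\int_u^1k_0(t)\,dt,\qquad b=\lambda_1-\lambda_0.
\]
The regressions $m_{wz}(x)=E(y|X=x,Z=z,W=w)$ and their contrasts satisfy
\begin{equation}\label{eq:red}
m_{wz}=f+w\tau+\lambda_w(p_z),\qquad \Delta_z\equiv m_{1z}-m_{0z}=\tau+b(p_z).
\end{equation}
Write $\delta=p_1-p_0$ for the compliance rate and $m_w=m_{w0}$. Fix constants $\eta>0$ and $L\ge1$, an integer $r\ge3$, and nondegenerate compact intervals $I_0\subset\operatorname{int}I$ and $I\subset(\eta,1-\eta)$. These do not depend on $n$. The distribution of the data, the dimension of $X$ and the number $\rho\in(0,1]$ may depend on $n$.

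\begin{asu}[Regularity assumptions]\label{ass:reg}\ \\
\textbf{(a)} $\pi$, $p_0$ and $p_1$ take values in $[\eta,1-\eta]$, and $E(y^4|X,Z,W)\le L$.\\
\textbf{(b)} $\rho/L\le\delta(x)\le\rho$ for all $x$.\\
\textbf{(c)} In Models S and G, $\lambda_0$ and $\lambda_1$ have continuous derivatives of orders $0,\dots,r$ that are bounded by $L$ on $[\eta,1-\eta]$.\\
\textbf{(d)} On $I$, $p_0(X)$ has a density between $1/L$ and $L$.\\
\textbf{(e)} On $I$, the function $q(u)=\rho^{-1}P(p_0(X)<u\le p_1(X))$ lies between $1/L$ and $L$ and is $L$-Lipschitz.
\end{asu}

Part (b) defines the strength of the instrument. Part (d) requires the covariates to move the propensity score, and it places no restriction on how they enter the outcome. In part (e), $\rho q(u)$ is the share of compliers among individuals with $U=u$. The pair $(p_0(X),p_1(X))$ need not have a joint density, so single-index first stages are covered. We measure error on the region where the propensity score lies in $I_0$:
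\[
\|g\|_0^2=E\big[g(X)^2\,\one\{p_0(X)\in I_0\}\big].
\]

By (\ref{eq:red}), $\tau=\Delta_0-b(p_0)$, so the instrument is needed only to learn $b$. For a differentiable function $D$, let $D[u,v]=\int_0^1D'(u+t(v-u))\,dt$ denote its divided difference. Then
\begin{align}
\delta\Delta_0-\{E(y|X,Z=1)-E(y|X,Z=0)\}&=\delta\, b(p_0)&&\text{in Model S},\label{eq:level}\\
\Delta_1-\Delta_0&=\delta\, b[p_0,p_1]&&\text{in Models S and G}.\label{eq:slope}
\end{align}
We call these the level and slope equations. Both have signals of order $\rho$, and their feasible versions must have errors that are also proportional to $\rho$.

Let $\hat p_0,\hat p_1,\hat m_0,\hat m_1$ be fitted on an auxiliary sample, independent of the $n$ observations used below. Truncate $\hat m_w$ to $[-L,L]$, truncate $\hat p_0$ to $[\eta,1-\eta]$, and then truncate $\hat p_1$ to $[\hat p_0,\min\{\hat p_0+\rho,1-\eta\}]$. Define
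\[
e=|\hat p_0-p_0|+|\hat p_1-p_1|+|\hat m_0-m_0|+|\hat m_1-m_1|,\qquad \varepsilon^2=\int e(x)^2\,dP_X(x).
\]
Truncation at most doubles $e$. Put $\hat\Delta=\hat m_1-\hat m_0$, $\chi_1=\one\{\hat p_0\in I\}$, $\chi_2=\one\{\hat p_0,\hat p_1\in I\}$ and $\tilde Z=(Z-\pi)/\{\pi(1-\pi)\}$, with all functions evaluated at $X$. Define
\[
V=\begin{pmatrix}\chi_1\,(\hat\Delta W-y)\\[4pt]
\chi_2\left\{\dfrac{W(y-\hat m_1)}{\hat p_Z}-\dfrac{(1-W)(y-\hat m_0)}{1-\hat p_Z}\right\}\end{pmatrix},
\qquad
TD(X)=\begin{pmatrix}\chi_1\,D(\hat p_0)\\[2pt] \chi_2\,D[\hat p_0,\hat p_1]\end{pmatrix}.
\]
In Model G, delete the first coordinate of both vectors.

\begin{prop}[Feasible conditional moment restriction]\label{prop:moment}
Under Assumption \ref{ass:reg}, in Models S and G,
\[
\big|E[\tilde Z\{V-W\,Tb(X)\}\,|\,X]\big|\le C\rho\,e(X),
\]
where the fits are held fixed and $C$ depends only on $\eta$ and $L$.
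\end{prop}

The second coordinate of $V$ is the residual part of the score of \citet{RRZ94}. Its Neyman orthogonality (\citealp{Cher18}) gives a bias of order $e^2$, which is too large when $e$ exceeds $\rho$. Keeping $\hat p_1$ within $\rho$ of $\hat p_0$ makes most of this bias cancel between the two values of the instrument.

The estimator has one tuning parameter $R\in(0,1)$. Set $h=R^{1/r}$ and $J=\lceil R^{-1/2}\rceil$. Let $\cB$ be the space of splines of degree $r$ with simple knots on $J$ equal subintervals of $I$. In Model G, keep only the splines with $\int_ID=0$. Let $\langle D_1,D_2\rangle_r=\sum_{k=0}^r\int_ID_1^{(k)}D_2^{(k)}$, with norm $\|\cdot\|_r$, and define
\[
\hat H(D_1,D_2)=\frac1{n\rho}\sum_{i=1}^n\tilde Z_iW_i\,TD_1(X_i)'\,TD_2(X_i)+R^2\langle D_1,D_2\rangle_r.
\]
Finally, fix a bounded kernel $K$ on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,r-1$, and put $\ell_u(D)=\int K(t)D(u+ht)\,dt$ for $u\in I_0$.

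\begin{algorithm}[Implementation of the estimator]\label{alg}\ 
\begin{enumerate}
\item Fit and truncate $\hat p_0,\hat p_1,\hat m_0,\hat m_1$ on the auxiliary sample.
\item Find $\hat b\in\cB$ that solves the linear system
\begin{equation}\label{eq:foc}
\hat H(\hat b,D)=\frac1{n\rho}\sum_{i=1}^n\tilde Z_iV_i'\,TD(X_i)\qquad\text{for all }D\in\cB.
\end{equation}
Set $\hat b=0$ if the system is singular.
\item Let $\hat u(x)$ be the point of $I_0$ nearest to $\hat p_0(x)$, and return $\hat\tau(x)=\hat\Delta(x)-\ell_{\hat u(x)}(\hat b)$.
\end{enumerate}
\end{algorithm}

The procedure never divides by an estimate of $\delta(x)$, which may be impossible to estimate with small relative error. Assumption \ref{ass:reg} specifies $\rho$ only up to a constant factor, and the sample mean of $\tilde ZW$ determines its order whenever $N\to\infty$.

\section{Large Sample Theory}\label{sec:theory}

Limits are taken along an arbitrary sequence of distributions that satisfy the stated assumptions, so the results are uniform over them. In Model S, let $\tau^*=\tau$. In Model G, let $\tau^*=\tau+\bar b$, where the constant $\bar b$ is the average of $b$ over $I$. Some such constant is unavoidable, because the data say nothing about $k_1$ above $1-\eta$. It cancels from every comparison $\tau(x)-\tau(x')$.

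\begin{asu}[Preliminary estimators]\label{ass:rate}
$R\to0$ and $\varepsilon=O_p(R)$.
\end{asu}

No rate such as $n^{-1/4}$ is imposed, and no uniform convergence is needed.

\begin{theorem}[Rate of convergence of $\hat\tau$]\label{thm:upper}
Let Assumptions \ref{ass:reg} and \ref{ass:rate} hold, and suppose that
\[
R\ge(n\rho)^{-r/(2r+1)}+N^{-1/2}\ \text{ in Model S},\qquad R\ge\rho^r+N^{-1/2}\ \text{ in Model G}.
\]
Then $\|\hat\tau-\tau^*\|_0=O_p(R)$.
\end{theorem}

The covariates thus matter only through the error of four ordinary regressions, and this error is not magnified by a weak instrument. For example, if the Lasso estimates these regressions at rate $\sqrt{s_0\log(d)/n}$, that rate is simply added to the two terms above.

We next show that every term is necessary. Fix $d$ and $s>0$. For each model, let $\mathcal P_n$ contain the distributions that satisfy Assumption \ref{ass:reg} with $X\in[0,1]^d$ and $|y|\le1$, and for which $m_0,m_1,p_0,p_1$ lie in the H\"older ball of order $s$ and radius $L$. In Model M, require $\tau$ to lie in this ball as well. Define
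\begin{align*}
R_S&=n^{-s/(2s+d)}+(n\rho)^{-r/(2r+1)}+N^{-1/2},\\
R_G&=n^{-s/(2s+d)}+\rho^r+N^{-1/2},\\
R_M&=N^{-s/(2s+d)}.
\end{align*}

\begin{theorem}[Minimax rates]\label{thm:minimax}
Suppose that $2n$ observations are available and $N\to\infty$. Let $L$ be sufficiently large and let $\rho$ be at most a sufficiently small constant.

\textbf{(a)} With suitable preliminary estimators, $\|\hat\tau-\tau^*\|_0=O_p(R_S)$ uniformly over $\mathcal P_n$ in Model S. The same holds with $R_G$ in Model G if $\rho\to0$.

\textbf{(b)} There is $c>0$ such that, for each model $\bullet\in\{S,G,M\}$ and all large $n$,
\[
\inf_{\tilde\tau}\sup_{P\in\mathcal P_n}P\Big(\inf_{t\in\mathbb R}\|\tilde\tau-\tau-t\|_0\ge cR_\bullet\Big)\ge\frac17,
\]
where the outer infimum is over all estimators.

\textbf{(c)} If the law of $X$ and the functions $m_0,m_1,p_0,p_1$ are known, (b) remains true with the first term of $R_S$ and $R_G$ deleted.
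\end{theorem}

Part (c) shows that better preliminary estimators cannot remove either term in Theorem \ref{thm:upper}. The lower bounds hold with a binary outcome.

The middle term of $R_S$ has the following interpretation. Smoothing the level equation alone with bandwidth $h$ gives variance $1/(n\rho^2h)$. The slope equation links windows that are about $\rho$ apart. When $h<\rho$, about $1/\rho$ windows can then be pooled, which gives variance $1/(n\rho h)$. When $h\ge\rho$, all windows can be pooled, which gives $1/(n\rho^2)$. The two regimes meet at $\rho=n^{-1/(2r+2)}$. In Model G the level equation is absent, and a component of $b$ with period $\rho$ can be unidentified. Smoothness limits its size to $\rho^r$, so this term decreases as the instrument weakens.

We turn to inference when $N^{-1/2}$ dominates. Take points $x,x'$ with $p_0(x),p_0(x')\in I_0$, and consider one of the following parameters:
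\begin{itemize}
\item $\theta=\tau(x)$ in Model S, with $\ell=\ell_{\hat u(x)}$;
\item $\theta=\tau(x)-\tau(x')$ in Model S or G, with $\ell=\ell_{\hat u(x)}-\ell_{\hat u(x')}$ and $|p_0(x)-p_0(x')|\ge1/L$.
\end{itemize}
Let $\hat\theta$ replace $\tau$ by $\hat\tau$. Let $\hat D\in\cB$ solve $\hat H(\hat D,D)=\ell(D)$ for all $D\in\cB$. The variance estimator under heteroskedasticity is
\[
\hat\sigma^2=\frac1{(n\rho)^2}\sum_{i=1}^n\Big[\tilde Z_i\{V_i-W_i\,T\hat b(X_i)\}'\,T\hat D(X_i)\Big]^2.
\]

\begin{theorem}[Asymptotic normality of $\hat\theta$]\label{thm:clt}
Let Assumptions \ref{ass:reg} and \ref{ass:rate} hold, with $\operatorname{Var}(y|X,Z,W)\ge1/L$. Suppose that $\rho^r\le R$, $R\sqrt N\to0$ and $R^{3/2}N\to\infty$, and that $e=o_p(N^{-1/2})$ at the evaluation points. Then
\[
(\hat\theta-\theta)/\hat\sigma\xrightarrow{d}\mathcal N(0,1),
\]
and $N\hat\sigma^2$ is bounded and bounded away from zero in probability.
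\end{theorem}

If $\varepsilon=O_p(\varepsilon_n)$, $N\to\infty$ and $(\varepsilon_n+\rho^r)\sqrt N\to0$, then $R=\max\{\varepsilon_n,\rho^r,N^{-3/5}\}$ meets the conditions on $R$. The demands on the preliminary estimators become milder as the instrument weakens. The theorem does not cover bounded $N$, and we do not study a data-driven choice of $R$.

\section{Illustration: A Probit Lottery}\label{sec:ill}

Let $W=\one\{v\le g(X)+\gamma Z\}$ and $y(w)=f(X)+w\tau(X)+\epsilon_w$. Suppose that $(\epsilon_0,\epsilon_1,v)$ is centered normal and independent of $(X,Z)$, with $\operatorname{Var}(v)=1$. The functions $f,\tau,g$ are bounded and unknown, and $\pi$ is bounded away from zero and one. This is Model G, and it is Model S if $\epsilon_0=\epsilon_1$. The corrections $\lambda_w$ are multiples of inverse Mills ratios, so they are smooth, although the estimator does not use their form.

Suppose that $g(X)$ has a positive Lipschitz density $f_g$ on a neighborhood of $\Phi^{-1}(I)$. For small $\gamma>0$, Assumption \ref{ass:reg} holds with $\rho=\gamma$. In particular,
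\[
q(u)=\int_0^1f_g(\Phi^{-1}(u)-\gamma t)\,dt
\]
is positive and Lipschitz uniformly in $\gamma$. Table \ref{tab} evaluates the rates of Theorem \ref{thm:minimax} for several dimensions and compliance rates.

\begin{table}[ht]
\centering
\begin{tabular}{cc|ccc|c}
\hline\hline
$d$&$\rho$&Model M (at most)&Model S&Model G&Exogenous treatment\\ \hline
1&$n^{-1/16}$&$3/8$&$45/112$&$3/16$&$3/7$\\
1&$n^{-1/4}$&$3/14$&$1/4$&$1/4$&$3/7$\\
6&$n^{-1/4}$&$1/8$&$1/4$&$1/4$&$1/4$\\
6&$n^{-2/5}$&$1/20$&$1/10$&$1/10$&$1/4$\\
\hline\hline
\end{tabular}
\caption{Theoretical Exponent $\alpha$ in the Rate $n^{-\alpha}$ when $s=r=3$}\label{tab}
\end{table}

In the first row, the middle terms determine the rates. In the third row, an instrument that moves a vanishing fraction of the population attains the rate available under exogeneity. In the second and fourth rows, the whole function is estimated at the rate $N^{-1/2}$.

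\begin{thebibliography}{99}\small
\bibitem[Ahn and Powell(1993)]{AP93} Ahn, H. and J. L. Powell (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. \emph{Journal of Econometrics} 58, 3--29.
\bibitem[Brinch et al.(2017)]{BMW17} Brinch, C. N., M. Mogstad, and M. Wiswall (2017). Beyond LATE with a discrete instrument. \emph{Journal of Political Economy} 125, 985--1039.
\bibitem[Chernozhukov et al.(2018)]{Cher18} Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.
\bibitem[Das et al.(2003)]{DNV03} Das, M., W. K. Newey, and F. Vella (2003). Nonparametric estimation of sample selection models. \emph{Review of Economic Studies} 70, 33--58.
\bibitem[D'Haultf{\oe}uille and F\'evrier(2015)]{DF15} D'Haultf{\oe}uille, X. and P. F\'evrier (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83, 1199--1210.
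\bibitem[Forster and Warmuth(2002)]{FW02} Forster, J. and M. K. Warmuth (2002). Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences} 64, 76--102.
\bibitem[Frauen and Feuerriegel(2022)]{FF22} Frauen, D. and S. Feuerriegel (2022). Estimating individual treatment effects under unobserved confounding using binary instruments. arXiv:2208.08544.
\bibitem[Han(2020)]{Han20} Han, S. (2020). Nonparametric estimation of triangular simultaneous equations models under weak identification. \emph{Quantitative Economics} 11, 161--202.
\bibitem[Heckman(1979)]{Heckman79} Heckman, J. J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47, 153--161.
\bibitem[Heckman et al.(1998)]{HIST98} Heckman, J. J., H. Ichimura, J. Smith, and P. Todd (1998). Characterizing selection bias using experimental data. \emph{Econometrica} 66, 1017--1098.
\bibitem[Heckman and Vytlacil(2005)]{HV05} Heckman, J. J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73, 669--738.
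\bibitem[Huber and Lee(2026)]{HL26} Huber, M. and Y.-Y. Lee (2026). Informative local average treatment effects using propensity scores. arXiv:2611.25253.
\bibitem[Imbens and Angrist(1994)]{IA94} Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62, 467--475.
\bibitem[Johnstone and Raimondo(2004)]{JR04} Johnstone, I. M. and M. Raimondo (2004). Periodic boxcar deconvolution and Diophantine approximation. \emph{Annals of Statistics} 32, 1781--1804.
\bibitem[Kallus et al.(2018)]{KPS18} Kallus, N., A. M. Puli, and U. Shalit (2018). Removing hidden confounding by experimental grounding. \emph{Advances in Neural Information Processing Systems} 31.
\bibitem[Oprescu and Kallus(2024)]{OK24} Oprescu, M. and N. Kallus (2024). Estimating heterogeneous treatment effects by combining weak instruments and observational data. arXiv:2406.06452.
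\bibitem[Pan et al.(2024)]{Pan24} Pan, Z., Z. Wang, J. Zhang, and Y. Zhou (2024). Marginal treatment effects in the absence of instrumental variables. arXiv:2401.17595.
\bibitem[Ren(2025)]{Ren25} Ren, M. (2025). Extrapolating LATE with weak IVs. arXiv:2512.23854.
\bibitem[Robins et al.(1994)]{RRZ94} Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.
\bibitem[Scheidegger et al.(2025)]{SGB25} Scheidegger, C., Z. Guo, and P. B\"uhlmann (2025). Inference for heterogeneous treatment effects with efficient instruments and machine learning. arXiv:2503.03530.
\bibitem[Schumaker(2007)]{Sch07} Schumaker, L. L. (2007). \emph{Spline Functions: Basic Theory} (3rd ed.). Cambridge University Press.
\bibitem[Sun(2022)]{Sun22} Sun, X. (2022). Estimation of heterogeneous treatment effects using a conditional moment based approach. arXiv:2210.15829, version of October 2024.
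\bibitem[Syrgkanis et al.(2019)]{Syr19} Syrgkanis, V., V. Lei, M. Oprescu, M. Hei, K. Battocchi, and G. Lewis (2019). Machine learning estimation of heterogeneous treatment effects with instruments. arXiv:1905.10176.
\bibitem[Torgovitsky(2015)]{Torg15} Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83, 1185--1197.
\bibitem[Tsybakov(2009)]{Tsy09} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{thebibliography}

\appendix
\section{Appendix: Proofs of the Theoretical Results}

In the proofs of Theorems \ref{thm:upper} and \ref{thm:clt} we condition on the auxiliary sample. Since $\varepsilon=O_p(R)$, it suffices to treat deterministic sequences of fits with $\varepsilon\le C_0R$, for an arbitrary constant $C_0$. The notation $\lesssim$ allows factors that depend on $C_0$, $K$ and the fixed constants, but not on $n$ or $\rho$. Norms of univariate functions are taken over $I$ unless indicated, $\|\cdot\|_2$ is the Lebesgue $L_2$ norm, and $p_z$ inside an expectation means $p_z(X)$.

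\subsection{Proof of Proposition \ref{prop:rank}}

\begin{proof}
Let $\mu=E(Z\tilde P)$. Since $E\tilde P=0$, we have $E[(1-Z)\tilde P]=-\mu$. Given observation $l$, the expectation of $\kappa_{j,l}\tilde P_j$ is therefore $\{\kappa(1-Z_l)-\kappa(-Z_l)\}\mu$. It follows that $E(\kappa_{m,l}\tilde P_m|X_l)$ is also a scalar multiple of $\mu$. Hence every column of $A$ is a multiple of $\mu$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:moment}}

\begin{proof}
For any integrable $F$, $E(\tilde ZF|X)=E(F|X,Z=1)-E(F|X,Z=0)$. In particular, $E(\tilde ZW|X)=\delta$. We omit $\chi_1$ and $\chi_2$, which are functions of $X$. In Model S,
\[
E(\tilde ZV_1|X)=\delta(\hat\Delta-\tau)=\delta\,b(p_0)+\delta(\hat\Delta-\Delta_0).
\]
For the second coordinate, direct calculation gives
\[
E(V_2|X,Z=z)=\Delta_z-\hat\Delta+(p_z-\hat p_z)G_z,\qquad G_z=\frac{m_{1z}-\hat m_1}{\hat p_z}+\frac{m_{0z}-\hat m_0}{1-\hat p_z}.
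\]
Writing $\hat\delta=\hat p_1-\hat p_0$ and using (\ref{eq:slope}),
\[
E(\tilde ZV_2|X)=\delta\,b[p_0,p_1]+(\delta-\hat\delta)G_0+(p_1-\hat p_1)(G_1-G_0).
\]
Here $|\delta-\hat\delta|\le\rho$ and $|G_0|\lesssim e$. Also $|G_1-G_0|\lesssim\rho$, because $|m_{w1}-m_{w0}|\le L\rho$ by (\ref{eq:red}), $0\le\hat\delta\le\rho$, and the truncated fits are bounded. Finally, $b'$ and $b''$ are bounded, so replacing $p_z$ by $\hat p_z$ changes $b(p_0)$ and $b[p_0,p_1]$ by $O(e)$.
\end{proof}

\subsection{Norm Inequalities}

Let $H=E\hat H$ and $\|D\|_H^2=H(D,D)$. By Assumption \ref{ass:reg}(b),
\begin{equation}\label{eq:H}
\|D\|_H^2=E\big[(\delta/\rho)|TD|^2\big]+R^2\|D\|_r^2\ \ge\ L^{-1}E|TD|^2+R^2\|D\|_r^2 .
\end{equation}
Let $I^t$ be $I$ with a segment of length $t$ removed from each end. For $0<t\le|I|/4$ we use the standard Sobolev inequalities $\|D\|_{C^2}\lesssim\|D\|_r$ and
\begin{align}
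t\|D'\|_2+t^{3/2}\|D\|_{C^1}&\lesssim\|D\|_2+t^r\|D^{(r)}\|_2,\label{eq:F1}\\
\|D\|_2&\lesssim\|D\|_{L_2(I^t)}+t^r\|D^{(r)}\|_2.\label{eq:F2}
\end{align}
They follow from Taylor's formula on intervals of length comparable to $t$ and the equivalence of norms on polynomials of degree less than $r$.

\begin{lemma}\label{lem:norm}
Let Assumption \ref{ass:reg} hold, let $\varepsilon\le C_0R$, and let $R$ be sufficiently small. In Model G, suppose also that $\rho\le h$. Then, for all $D\in\cB$ and $u\in I_0$,
\[
\text{(i) }\ \|D\|_2\lesssim\|D\|_H,\qquad
\text{(ii) }\ \|D\|_{C^1}\lesssim h^{-3/2}\|D\|_H,\qquad
\text{(iii) }\ \int_{u-h}^{u+h}D^2\lesssim(h+\rho)\|D\|_H^2 .
\]
\end{lemma}

\begin{proof}
Write $\Lambda=\|D\|_2+R\|D\|_r$ and
\[
Q_1=E\big[D(p_0)^2\one\{p_0\in I^h\}\big],\qquad Q_2=E\big[D[p_0,p_1]^2\one\{p_0,p_1\in I^h\}\big].
\]
Let $Q=Q_1+Q_2$ in Model S and $Q=Q_2$ in Model G.

\emph{Step 1: Passing from estimated to true scores.} If $e(X)\le h$, the indicators in $Q_1$ and $Q_2$ are at most $\chi_1$ and $\chi_2$, respectively. When such an indicator equals one, replacing $p_z$ by $\hat p_z$ changes the corresponding level or slope by at most $\|D\|_{C^2}e(X)$. Moreover, $P(e(X)>h)\le\varepsilon^2/h^2$. By (\ref{eq:H}) and (\ref{eq:F1}) with $t=h$,
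\begin{equation}\label{eq:transfer}
Q\lesssim E|TD|^2+\varepsilon^2\|D\|_r^2+\varepsilon^2h^{-2}\|D\|_{C^1}^2\lesssim\|D\|_H^2+h^{2r-5}\Lambda^2.
\end{equation}

\emph{Step 2: We show that}
\begin{equation}\label{eq:poinc}
\|D\|_2\lesssim Q^{1/2}+R\|D\|_r.
\end{equation}
In Model S this follows from Assumption \ref{ass:reg}(d) and (\ref{eq:F2}).

In Model G, let $\bar D$ be the average of $D$ over $I^{2h}$, and let $\nu=\|D-\bar D\|_{L_2(I^{2h})}$. Let $\Psi$ be the primitive of $D-\bar D$ that vanishes at both ends of $I^{2h}$. Set $\varphi=\Psi/q$ on $I^{2h}$ and $\varphi=0$ elsewhere. By Assumption \ref{ass:reg}(e), $\varphi$ is Lipschitz and $\|\varphi\|_\infty+\|\varphi'\|_2\lesssim\nu$. Integration by parts gives $\nu^2=-\int_ID'\varphi q$.

Since $\rho\le h$, $\varphi(p_0)\ne0$ implies $p_0,p_1\in I^h$. By Fubini's theorem,
\[
E\big[(\delta/\rho)\varphi(p_0)D[p_0,p_1]\big]=\int_ID'(t)\,\rho^{-1}E\big[\varphi(p_0)\one\{p_0<t\le p_1\}\big]\,dt.
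\]
The left side is $O(\nu Q_2^{1/2})$. The factor multiplying $D'(t)$ differs from $\varphi(t)q(t)$ by at most $q(t)\int_{t-\rho}^t|\varphi'|$, whose $L_2$ norm is $O(\rho\nu)$. Hence $\nu\lesssim Q_2^{1/2}+\rho\|D'\|_2$. Because $\int_ID=0$, we have $\|D\|_2\le\|D-\bar D\|_2$. Apply (\ref{eq:F2}) to $D-\bar D$, and (\ref{eq:F1}) with $t=B\rho$ for a constant $B\ge1$. This gives
\[
\|D\|_2\le C\big(Q_2^{1/2}+B^{-1}\|D\|_2+B^{r-1}R\|D\|_r\big),
\]
where $C$ does not depend on $B$. Take $B=\max\{2C,1\}$, which is admissible for small $R$. This proves (\ref{eq:poinc}).

Since $2r-5>0$, (\ref{eq:transfer}) and (\ref{eq:poinc}) imply $\Lambda^2+Q\lesssim\|D\|_H^2$ for small $R$. This gives (i), and (ii) follows from (\ref{eq:F1}). By Assumption \ref{ass:reg}(d), $Q_1\le L\|D\|_2^2$, so $Q_1+Q_2\lesssim\|D\|_H^2$ in both models.

\emph{Step 3: Proof of (iii).} Let $d_0$ be the distance from $I_0$ to the ends of $I$, and let $\vartheta=h+\rho$. If $\vartheta\ge d_0/8$, (iii) follows from (i). Otherwise, let $\phi$ be the continuous function that vanishes outside $[u-h,u+d_0/2]$, has slope one on $[u-h,u+\vartheta]$, and is linear on $[u+\vartheta,u+d_0/2]$. Then $0\le\phi\le2\vartheta$ and $\phi'\ge-C\vartheta$, so
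\[
\phi(p_1)-\phi(p_0)\ge\delta\,\one\{|p_0-u|\le h\}-C\vartheta\delta.
\]
Set $F=\phi D^2$, extended by zero. Unless $p_0,p_1\in I^h$, we have $F(p_0)=F(p_1)=0$ and $|p_0-u|>h$. When $p_0,p_1\in I^h$, the identity $D(p_1)=D(p_0)+\delta D[p_0,p_1]$ yields
\begin{align*}
F(p_1)-F(p_0)&=\{\phi(p_1)-\phi(p_0)\}D(p_0)^2+\phi(p_1)\{D(p_1)^2-D(p_0)^2\}\\
&\ge\delta D(p_0)^2\one\{|p_0-u|\le h\}-C\vartheta\delta\big\{D(p_0)^2+D[p_0,p_1]^2\big\}.
\end{align*}
On the other hand, Assumption \ref{ass:reg}(e) gives
\[
E[F(p_1)-F(p_0)]=\rho\int_IF'q=-\rho\int_IFq'\le2L\rho\vartheta\|D\|_2^2.
\]
Combining the two displays and using Assumption \ref{ass:reg}(b) and (d),
\[
\frac{\rho}{L^2}\int_{u-h}^{u+h}D^2\lesssim\rho\vartheta\big(Q_1+Q_2+\|D\|_2^2\big)\lesssim\rho\vartheta\|D\|_H^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
\emph{Step 1: Linear expansion.} This step uses only Proposition \ref{prop:moment}, Lemma \ref{lem:norm} and $R^{3/2}N\to\infty$. The last condition holds here because $N\ge R^{-2}$. Since $h^{-3}\le R^{-1}$, it implies
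\[
\omega_n\equiv Jh^{-3}/N\to0.
\]
Let $b^*=b$ in Model S and $b^*=b-\bar b$ in Model G. Then $Tb^*=Tb$ and $\tau^*=\Delta_0-b^*(p_0)$. A function with $r$ bounded continuous derivatives has a spline approximation whose error in the $k$th derivative is uniformly $O(J^{k-r})$, for $0\le k\le r$ (\citealp[Chapter 6]{Sch07}). After centering it in Model G, we obtain $b_J\in\cB$ with $\|b_J\|_r\lesssim1$ and $\|b_J-b^*\|_{C^1}\lesssim J^{1-r}\le R$.

Choose an $H$-orthonormal basis of $\cB$, and identify functions and linear functionals with their coordinate vectors, which have $O(J)$ entries. Write $TD(x)=t(x)'D$, where the matrix $t(x)$ has at most two columns. By (\ref{eq:H}) and Lemma \ref{lem:norm}(ii),
\begin{equation}\label{eq:lev}
E|t(X)'a|^2\le L|a|^2\ \text{ for every vector }a,\qquad \sup_x\|t(x)\|_F^2\lesssim h^{-3},
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. Let $\zeta=V-W\,Tb_J(X)$. Then $E(|\zeta|^4|X)\lesssim1$, and Proposition \ref{prop:moment} gives $|E(\tilde Z\zeta|X)|\lesssim\rho(e+R)$. Equation (\ref{eq:foc}) becomes $\hat H(\hat b-b_J)=\xi+\beta$, where
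\[
\xi=\frac1{n\rho}\sum_{i=1}^n\big\{\tilde Z_it(X_i)\zeta_i-E[\tilde Zt(X)\zeta]\big\},\qquad
\beta'D=\rho^{-1}E[\tilde Z\zeta'\,TD]-R^2\langle b_J,D\rangle_r.
\]
The Cauchy--Schwarz inequality and (\ref{eq:H}) give $|\beta|\lesssim R$. Let $\Gamma=\hat H-\mathrm{Id}$, which is a symmetric, centered sample average. By independence and (\ref{eq:lev}), for every nonrandom $a$,
\begin{equation}\label{eq:var}
E(a'\xi)^2\lesssim|a|^2/N,\qquad E|\Gamma a|^2\lesssim h^{-3}|a|^2/N.
\end{equation}
Summing over the basis gives $E|\xi|^2\lesssim J/N$ and $E\|\Gamma\|_F^2\lesssim\omega_n$. With probability tending to one, $\hat H^{-1}$ therefore exists and has operator norm at most two. On this event,
\begin{equation}\label{eq:exp}
\hat b-b_J=\xi+\hat H^{-1}\beta-\Gamma\hat H^{-1}\xi.
\end{equation}
By Lemma \ref{lem:norm}(ii),
\begin{equation}\label{eq:C1}
\|\hat b-b_J\|_{C^1}=O_p\big(h^{-3/2}R+\omega_n^{1/2}\big)=o_p(1).
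\end{equation}

\emph{Step 2: Error after smoothing.} Let $a_u$ be the coordinate vector of $\ell_u$. Since $\ell_u(D)^2\lesssim h^{-1}\int_{u-h}^{u+h}D^2$, Lemma \ref{lem:norm}(iii) gives
\begin{equation}\label{eq:au}
\sup_{u\in I_0}|a_u|^2\lesssim1+\rho/h.
\end{equation}
Put $v_n=(1+\rho/h)/N$. By (\ref{eq:var}), Markov's inequality and Lemma \ref{lem:norm}(i), the three terms of (\ref{eq:exp}) satisfy
\begin{align*}
\int_{I_0}(a_u'\xi)^2du&=O_p(v_n),\\
\int_{I_0}\ell_u(\hat H^{-1}\beta)^2du&\lesssim\|\hat H^{-1}\beta\|_2^2\lesssim R^2,\\
\int_{I_0}(a_u'\Gamma\hat H^{-1}\xi)^2du&\le4|\xi|^2\int_{I_0}|\Gamma a_u|^2du=O_p(\omega_nv_n).
\end{align*}
The second line uses that convolution with the kernel is bounded on $L_2$. The third does not require $\Gamma$ and $\xi$ to be independent. In Model S, $v_n=1/N+1/(n\rho R^{1/r})\le2R^2$ by the condition on $R$. In Model G, $\rho\le h$, so $v_n\le2/N\le2R^2$. Taylor's formula gives $|\ell_u(b_J)-b^*(u)|\lesssim R+h^r$. Therefore
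\begin{equation}\label{eq:bL2}
\int_{I_0}\{\ell_u(\hat b)-b^*(u)\}^2du=O_p(R^2).
\end{equation}

\emph{Step 3: Error of $\hat\tau$.} If $p_0(x)\in I_0$, then $|\hat u(x)-p_0(x)|\le e(x)$ and
\[
\hat\tau-\tau^*=(\hat\Delta-\Delta_0)-\{\ell_{\hat u}(\hat b)-\ell_{p_0}(\hat b)\}-\{\ell_{p_0}(\hat b)-b^*(p_0)\}.
\]
By (\ref{eq:C1}), $u\mapsto\ell_u(\hat b)$ has a Lipschitz constant that is $O_p(1)$. The first two terms thus have norm $O_p(\varepsilon)$. The third has norm $O_p(R)$ by (\ref{eq:bL2}) and Assumption \ref{ass:reg}(d).
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

\begin{proof}[Proof of (a)]
We use the following result of \citet{FW02}. For a response bounded by one and any $k$-dimensional linear space of functions, there is an estimator based on $m$ observations whose expected squared error exceeds that of the best function in the space by $O(k/m)$, under every design distribution.

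Apply it to piecewise polynomials with $k\asymp n^{d/(2s+d)}$, using $n$ of the observations. Estimate $p_z$ on the subsample $\{Z=z\}$ and $m_w$ on the subsample $\{Z=0,W=w\}$. Each of these events has probability at least $\eta^2$ given $X$. Hence $\varepsilon^2=O_p(k^{-2s/d}+k/n)=O_p(n^{-2s/(2s+d)})$, and Theorem \ref{thm:upper} applies with $R=R_S$ or $R=R_G$.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
It suffices to obtain each term of each rate separately. Bounds for Model S also apply to Model G, which contains it.

\emph{Design.} Choose $\eta<\alpha_0<\alpha_1<1-\eta$ with $I\subset(\alpha_0,\alpha_1)$. Let $X$ be uniform on $[0,1]^d$, and set $\pi=1/2$, $p_0(x)=\alpha_0+(\alpha_1-\alpha_0)x_1$ and $p_1=p_0+\rho$. For small $\rho$, $q$ is constant on $I$, and the design satisfies Assumption \ref{ass:reg}. Let $y(w)\in\{-1,1\}$ have the conditional mean (\ref{eq:out}). Every construction below is scaled by a small constant $a$, which keeps these means in $[-1/2,1/2]$ and ensures the required smoothness bounds. The law of the data is determined by the functions $m_{wz}$. For two such laws, the Kullback--Leibler divergence between the samples satisfies
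\begin{equation}\label{eq:KL}
\mathrm{KL}\lesssim n\max_{w,z}E\{m_{wz}(X)-\tilde m_{wz}(X)\}^2.
\end{equation}

\emph{Reduction to testing.} We use Assouad's argument (\citealp[Chapter 2]{Tsy09}). Suppose that, up to an additive constant, $\tau=\sum_{j=1}^B\sigma_jg_j$ with $\sigma\in\{-1,1\}^B$. Suppose that the $g_j$ have equal norms and are orthogonal to each other and to constants, in $L_2$ of the law of $X$ restricted to a subset of $\{p_0\in I_0\}$. Let $\varrho^2=\sum_j\|g_j\|^2$, and assume that changing one sign gives $\mathrm{KL}\le1/2$.

Estimate $\sigma_j$ by the sign of $\langle\tilde\tau,g_j\rangle$, and let $F$ be the fraction of wrong signs. Bessel's inequality gives $\inf_t\|\tilde\tau-\tau-t\|_0^2\ge F\varrho^2$. By Pinsker's inequality, neighboring laws are within $1/2$ in total variation, so $EF\ge1/4$ under uniform signs. Since $F\le1$, $P(F\ge1/8)\ge1/7$. For some $\sigma$, the loss is therefore at least $\varrho/3$ with probability at least $1/7$.

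\emph{A family in Model S.} For a smooth function $b$ on $[0,1]$, take
\[
k_0(u)=k_1(u)=\frac{d}{du}\{u(1-u)b(u)\},\qquad f=p_0b(p_0),\qquad\tau=-b(p_0).
\]
Then $\lambda_w(u)=(w-u)b(u)$, and
\begin{equation}\label{eq:family}
m_{w0}=0,\qquad m_{w1}=(w-p_1)b(p_1)-(w-p_0)b(p_0).
\end{equation}

\emph{The term $N^{-1/2}$.} Take $b(u)=\pm aN^{-1/2}(u-u_c)$, where $u_c$ is the midpoint of $I_0$. Then $|m_{w1}|\lesssim a\rho N^{-1/2}$, so $\mathrm{KL}\lesssim a^2$. The reduction applies with $B=1$ and $\varrho\asymp N^{-1/2}$.

\emph{The term $(n\rho)^{-r/(2r+1)}$.} Let $h_0=(n\rho)^{-1/(2r+1)}$. If $h_0>\rho$, then $h_0^{2r}=1/(n\rho h_0)<1/N$, and the preceding bound suffices. Otherwise, put $B=\lfloor\rho/h_0\rfloor$ and $h_1=\rho/B\in[h_0,2h_0]$. Let $\phi$ be a nonzero smooth function supported in $(0,1)$ with integral zero, and let $u_0=\min I_0$. Define
\[
b_j(u)=ah_1^r\sum_{l\in\mathbb Z}\phi\Big(\frac{u-u_0-(j-1)h_1-l\rho}{h_1}\Big),\qquad b=\sum_{j=1}^B\sigma_jb_j.
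\]
The supports are disjoint, so $\|b\|_{C^r[0,1]}\lesssim a$. Because $b$ has period $\rho$, (\ref{eq:family}) gives $m_{w1}=-\rho\,b(p_0)$. By (\ref{eq:KL}), changing one sign gives
\[
\mathrm{KL}\lesssim n\rho^2\,a^2h_1^{2r}\,(h_1/\rho)\lesssim a^2.
\]
Restrict the loss to the whole periods in $I_0$ starting from $u_0$, which cover at least half of $I_0$. The reduction applies with $g_j=-b_j(p_0)$ and $\varrho\asymp h_0^r$.

\emph{The term $\rho^r$ in Model G.} Let $g(u)=a\rho^r\sin(2\pi(u-u_0)/\rho)$, where $\pi$ here is the usual constant. Take $k_0=0$, $\lambda_1=\pm\{g-g(1)\}$, $k_1(u)=\frac{d}{du}\{u\lambda_1(u)\}$, $f=0$ and $\tau=-\lambda_1(p_0)$. Then $\int_0^1k_1=0$, and periodicity gives $m_{wz}=0$ for all $w,z$. The two signs generate the same law. On whole periods, the reduction applies with $\varrho\asymp\rho^r$.

In all three constructions, the law of $X$ and $m_0,m_1,p_0,p_1$ are fixed, as (c) requires.

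\emph{The term $n^{-s/(2s+d)}$.} Place $B\asymp h_2^{-d}$ disjoint cubes of side $h_2$, with corners $x_j$, in $\{p_0\in I_0\}$. Let
\begin{equation}\label{eq:bumps}
\tau(x)=ah_2^s\sum_{j=1}^B\sigma_j\phi_d\{(x-x_j)/h_2\},
\end{equation}
where $\phi_d$ is a nonzero smooth function supported in $(0,1)^d$ with integral zero. Take $f=k_0=k_1=0$, so that $m_{wz}=w\tau$. Changing one sign gives $\mathrm{KL}\lesssim na^2h_2^{2s+d}$. The choice $h_2=n^{-1/(2s+d)}$ gives $\varrho\asymp n^{-s/(2s+d)}$.

\emph{Model M.} Use (\ref{eq:bumps}) with $k_0(x,u)=k_1(x,u)=(2u-1)\tau(x)$ and $f=-p_0\tau$. Then $m_{wz}=z\rho\tau$, so again $m_0=m_1=0$. Changing one sign gives $\mathrm{KL}\lesssim Na^2h_2^{2s+d}$. The choice $h_2=N^{-1/(2s+d)}$ gives $\varrho\asymp R_M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

\begin{proof}
We may take the fits to be deterministic, with $e=o(N^{-1/2})$ at the evaluation points. Step 1 of the proof of Theorem \ref{thm:upper} applies. Let $a$ be the coordinate vector of $\ell$. Since $\rho\le h$, (\ref{eq:au}) gives $|a|\lesssim1$. By (\ref{eq:var}) and (\ref{eq:exp}),
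\[
\ell(\hat b-b_J)=a'\xi+O_p\big(R+\omega_n^{1/2}N^{-1/2}\big).
\]
At each evaluation point, $|\hat\Delta-\Delta_0|+|\ell_{\hat u}(b_J)-b^*(p_0)|\lesssim e+R$. Hence
\begin{equation}\label{eq:lin}
\sqrt N(\hat\theta-\theta)=-\frac1{\sqrt n}\sum_{i=1}^n(\psi_i-E\psi)+o_p(1),\qquad\psi=\tilde Z\zeta't(X)'a.
\end{equation}
The bounds on $\zeta$ and (\ref{eq:lev}) give $|E\psi|\lesssim\rho R$, $E\psi^2\lesssim1$ and $E\psi^4/n\lesssim h^{-3}/n\le\omega_n\to0$.

We next bound the variance from below. Let $D_0=1$ for the first parameter. For the second, let $D_0(u)$ be $u$ minus the midpoint of $I$. Then $D_0\in\cB$, and $|\ell(D_0)|\gtrsim1$ because the kernel reproduces linear functions. Viewing $a$ as an element of $\cB$,
\[
|\ell(D_0)|=|H(a,D_0)|\lesssim(E|t(X)'a|^2)^{1/2}+R|a|.
\]
Thus $E|t(X)'a|^2\gtrsim1$. Given $(X,Z,W)$, $\psi$ is affine in $y$. Its coefficient is $\tilde Z$ times the inner product of $t(X)'a$ with $(-1,1/\hat p_Z)'$ if $W=1$, and with $(-1,-1/(1-\hat p_Z))'$ if $W=0$. These two vectors are bounded and have a determinant bounded away from zero. In Model G only their second coordinates appear, and both exceed one in absolute value. Since $|\tilde Z|\ge1$ and each treatment has conditional probability at least $\eta$,
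\[
\operatorname{Var}(\psi)\ge E\operatorname{Var}(\psi|X,Z,W)\gtrsim E|t(X)'a|^2\gtrsim1.
\]
Lyapunov's central limit theorem now applies to (\ref{eq:lin}).

It remains to show that $N\hat\sigma^2-\operatorname{Var}(\psi)=o_p(1)$. Write $E_n$ for the sample mean and $\hat a=\hat H^{-1}a$, so that $|\hat a-a|=o_p(1)$. We have $N\hat\sigma^2=E_n\hat\psi^2$, where
\[
\hat\psi-\psi=\tilde Z\zeta't(X)'(\hat a-a)-\tilde ZW\{T(\hat b-b_J)\}'t(X)'\hat a.
\]
By (\ref{eq:lev}), the matrix $E_n[(1+|\zeta|^2)t(X)t(X)']$ has a mean of bounded operator norm, and its expected squared Frobenius deviation from that mean is $O(Jh^{-3}/n)=o(1)$. Its operator norm is therefore $O_p(1)$. Together with (\ref{eq:C1}), this gives $E_n(\hat\psi-\psi)^2=o_p(1)$. Chebyshev's inequality gives $E_n\psi^2-E\psi^2=o_p(1)$, and $E\psi\to0$. The result follows from Slutsky's theorem.
\end{proof}

\end{document}
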